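\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Dimension-free complexity bounds for exact penalty methods\\ in generalized semi-infinite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies how many lower-level problems must be solved to approach a stationary point of a generalized semi-infinite program whose index set is described by $p$ inequalities. For data that are Lipschitz and weakly convex in the decision variables, and under an upper-level constraint qualification, an exact penalty method gets close to an $\eps$-B-stationary point after $O(\eps^{-4})(p+1)^{O(\eps^{-2})}$ global lower-level solves. The bound does not depend on the dimensions and requires no convexity or regularity of the lower-level problem. For every $p\ge1$, any randomized algorithm needs $(p+1)^{\Omega(\eps^{-2})}$ oracle queries in the worst case, so the order of the exponent is sharp. In contrast, for data with Lipschitz gradients, a convex host set for the indices and a Mangasarian--Fromovitz type condition, a deterministic variant computes an $\eps$-KKT point after $O(\eps^{-4})$ lower-level solves, independently of $p$ and of the dimensions.
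\end{abstract}

\section{Introduction}

In a generalized semi-infinite program, the set that indexes the constraints moves with the decision. Design centering, robust optimization with decision-dependent uncertainty and several bilevel models have this form (see, e.g., \cite{Stein03,DMS21}). We consider the problem
\begin{equation}\tag{GSIP}\label{gsip}
\min\ f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in Y(x),\qquad x\in X,
\end{equation}
where $X\subseteq\R^n$ is closed and convex, $Y\subseteq\R^m$ is compact, and
\[
Y(x):=\{y\in Y\ :\ h_j(x,y)\le0,\ j=1,\dots,p\}.
\]
Ordinary semi-infinite programs correspond to $p=0$. For $p\ge1$ the feasible set may fail to be closed and may have re-entrant corners, even when the data are smooth \cite{JRS98,Stein03}.

For $p=0$, Bigi and Tomassini \cite{BT26} combine the adaptive discretization of \cite{BF76} with an exact penalty and a proximal term, and prove convergence to stationary points. They leave open how exact penalties and cutting surfaces can be combined effectively for \eqref{gsip}. Local methods for \eqref{gsip} typically rely on some structure of the lower-level problem, such as convexity \cite{SS03}, regularity of the map $Y(\cdot)$ \cite{Still01}, or exact penalization of its constraints \cite{RPK03}. Global methods based on disjunctive discretizations \cite{TRP09,MT15} need less structure. However, the packing estimates available for nonconvex discretization methods are exponential in the dimension \cite{MB09,TJK23}.

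The complexity theory of nonsmooth optimization does not fill this gap. When $p=0$ and the data are smooth, the value function of the lower-level problem is weakly convex. Points close to $\eps$-stationary points of such functions can be found with $O(\eps^{-4})$ subgradients \cite{DD19}, which is optimal for deterministic first-order methods \cite{LP26}. When $p\ge1$, weak convexity is lost. For general Lipschitz functions no dimension-free bound holds for this task \cite{KS22}. The weaker Goldstein stationarity can be reached by randomized methods \cite{ZLJSJ20,GJ25}, but not by deterministic ones at a dimension-free cost \cite{JKLSZ23}. Moreover, these methods need gradients of the value function, which an irregular lower-level problem need not supply.

In this work, dimension-free bounds are obtained for \eqref{gsip} without any convexity or constraint qualification in the lower-level problem. The unit of cost is one global solution of a lower-level problem. There are two natural targets: the absence of feasible descent (B-stationarity), and the existence of multipliers as in \cite{JRS98} (KKT points). Their costs turn out to be very different.
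\begin{enumerate}
\item Suppose that $f$, $g$ and $-h_j$ are Lipschitz and weakly convex in $x$, and that an upper-level constraint qualification holds. Then an exact penalty method gets within distance $\eps$ of an $\eps$-B-stationary point at cost $O(\eps^{-4})(p+1)^{O(\eps^{-2})}$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). If these functions are convex in $x$ and $X$ is bounded, the same method approximates a \emph{global} minimizer, although the problem is still nonconvex.
\item For every $p\ge1$, both tasks require $(p+1)^{\Omega(\eps^{-2})}$ oracle queries, even for randomized algorithms and for smooth data that are affine in $x$ (Theorem~\ref{thm:lower}). Thus one moving inequality turns a polynomial complexity into an exponential one, and the order of the exponent in the first result is sharp in both $\eps$ and $p$.
\item Suppose that the data have Lipschitz gradients, $Y$ is convex, and a Mangasarian--Fromovitz type condition holds at the upper level. Then an $\eps$-KKT point is computed deterministically at cost $O(\eps^{-4})$, whatever $p$ is (Theorem~\ref{thm:kkt}). From a feasible starting point, $O(\eps^{-7})$ suffices with no constraint qualification.
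\end{enumerate}
The hard instances of the second result satisfy all the assumptions of the other two, so the separation takes place within one class of problems.

Several ingredients have known antecedents. The inner loops project onto linearized level sets as in level methods \cite{LNN95}. Branching on every possible answer within a short greedy process is a device from the theory of core-sets \cite{BHI02}, and pieces are enumerated to compute B-stationary points of finite problems in \cite{PRA17}. Hiding a descent valley next to a false minimizer is the idea behind \cite{KS22}. The local search used for KKT points plays the role of the line search in bundle methods \cite{Mifflin77}, with the difference that it moves the index together with the step length.

Section~2 collects some elementary tools. Section~3 introduces the value function and the two notions of stationarity. Section~4 presents the algorithms and their complexity, and Section~5 proves the lower bound.

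\section{Mathematical toolbox}

All norms are Euclidean, $B(x,\delta)$ is a closed ball, $t^+:=\max\{t,0\}$, and $\mathcal N_C(x)$ is the normal cone to a convex set $C$ at $x$.

A function $\psi$ on an open convex set is $L$-weakly convex if $\psi+\frac L2\|\cdot\|^2$ is convex. In this case every $\xi$ in the Clarke generalized gradient $\partial\psi(z)$ satisfies
\begin{equation}\label{eq:wc}
\psi(w)\ge\psi(z)+\xi^\top(w-z)-\tfrac L2\|w-z\|^2\qquad\text{for all }w.
\end{equation}
If $\psi$ is also $G$-Lipschitz, then $\|\xi\|\le G$.

The rate of steepest descent of $\psi$ within a set $C$ is measured at $x\in C$ by the slope
\[
|\nabla_C\psi|(x):=\limsup_{C\ni w\to x}\frac{(\psi(x)-\psi(w))^+}{\|w-x\|},
\]
which is set to zero when $x$ is isolated in $C$.

If $z$ is the projection of $x$ onto a closed convex set $Q$, then
\begin{equation}\label{eq:proj}
\|w-x\|^2\ge\|z-x\|^2+\|w-z\|^2\qquad\text{for all }w\in Q.
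\end{equation}
The next lemma is the reason why the dimensions do not enter the upper bounds.

\begin{lem}\label{lem:depth}
Let $\eta,\Gamma>0$, let $Q_0\supseteq\dots\supseteq Q_l$ be nonempty closed convex sets, and let $z_i$ be the projection of $x$ onto $Q_i$. Suppose that for each $i<l$ there is $\xi_i$ with $\|\xi_i\|\le\Gamma$ and $\xi_i^\top(w-z_i)\le-\eta$ for all $w\in Q_{i+1}$. If $\|z_l-x\|\le\delta$, then $l\le(\Gamma\delta/\eta)^2$.
\end{lem}
\begin{proof}
We have $\|z_{i+1}-z_i\|\ge\eta/\Gamma$. Hence \eqref{eq:proj} gives $\|z_{i+1}-x\|^2\ge\|z_i-x\|^2+\eta^2/\Gamma^2$, and it remains to sum over $i$.
\end{proof}

\section{Stationary points}

Set $g_0:=g$ and $g_j:=-h_j$ for $j=1,\dots,p$. The first two assumptions below are always in force, while the third is invoked explicitly.
\begin{itemize}
\item[\textbf{(A1)}] $X$ is nonempty, closed and convex, $Y$ is nonempty and compact, the functions $g_j$ are continuous, and $f$ is bounded from below on $X$.
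\item[\textbf{(A2)}] There are $G>0$ and $L\ge0$ such that $f$ and all the functions $g_j(\cdot,y)$ are $G$-Lipschitz and $L$-weakly convex on an open convex set containing $X$.
\item[\textbf{(A3)}] $Y$ is convex, and $f,g_0,\dots,g_p$ are continuously differentiable with $H$-Lipschitz gradients on $X\times Y$.
\end{itemize}
Notice that (A1) and (A2) allow nonsmooth data and ask only for continuity in $y$.

\subsection{Value function and oracle}

A point is feasible for \eqref{gsip} when every $y\in Y$ either satisfies the constraint or lies outside $Y(x)$. This disjunction is encoded by the symmetric value function
\[
\varphi(x):=\max_{y\in Y}\sigma(x,y),\qquad \sigma(x,y):=\min_{0\le j\le p}g_j(x,y),
\]
(see, e.g., \cite{GJS10}). It is $G$-Lipschitz, and for $p=0$ it is the value function of \cite{BT26}. The feasible set $S$ of \eqref{gsip} satisfies
\[
\{x\in X:\varphi(x)<0\}\subseteq S\subseteq\bar S:=\{x\in X:\varphi(x)\le0\}.
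\]
Exact penalization relies on the following upper-level condition.
\begin{itemize}
\item[\textbf{(CQ1)}] There is $\kappa>0$ such that $|\nabla_X\varphi|(x)\ge\kappa$ for all $x\in X$ with $\varphi(x)\ge0$.
\end{itemize}
Under (CQ1), every point with $\varphi=0$ is a limit of points with $\varphi<0$, so that $\bar S$ is the closure of $S$. The slope is at least $\dist(0,\partial\varphi(x)+\mathcal N_X(x))$. Therefore (CQ1) holds when $X$ is compact and $\varphi$ satisfies the condition eNNAMCQ of \cite{BT26} everywhere, which is the setting of the exact penalty theorem of that paper.

An algorithm knows $X$ and $Y$ and accesses the data through two kinds of queries. A \emph{lower-level call} at $x\in X$ returns $\varphi(x)$ and one maximizer of $\sigma(x,\cdot)$ over $Y$. A \emph{local evaluation} at $(x,y)\in X\times Y$ returns the values of $f,g_0,\dots,g_p$ together with subgradients in $x$, or with full gradients under (A3).

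\subsection{Two notions of stationarity}

The first notion excludes feasible descent.

\begin{definition}
A point $x\in\bar S$ is \emph{$\eps$-B-stationary} if $|\nabla_{\bar S}f|(x)\le\eps$.
\end{definition}

The second one requires (A3). For $\mu$ in the unit simplex of $\R^{p+1}$, let
\[
\mathcal L(x,y,\mu):=\sum_{j=0}^p\mu_jg_j(x,y).
\]
A pair $(y,\mu)$ with $y\in Y$ is called \emph{$\eps$-active} at $x$ if
\[
\dist\big(\nabla_y\mathcal L(x,y,\mu),\mathcal N_Y(y)\big)\le\eps,\qquad
\varphi^+(x)-\eps\le\sigma(x,y)\le\mathcal L(x,y,\mu)\le\varphi^+(x)+\eps.
\]
At a feasible point, the $0$-active pairs are the active indices with their lower-level Fritz John multipliers.

\begin{definition}
A point $x\in X$ is an \emph{$\eps$-KKT point} if $\varphi(x)\le\eps$ and there are finitely many $\eps$-active pairs $(y_i,\mu^i)$ and numbers $\lambda_i\ge0$ such that
\begin{equation}\label{eq:kkt}
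\Big(\nabla f(x)+\sum_i\lambda_i\nabla_x\mathcal L(x,y_i,\mu^i)\Big)^{\!\top}(w-x)\ge-\eps\qquad\forall w\in X\cap B(x,1).
\end{equation}
\end{definition}

For $\eps=0$ this is the necessary condition of \cite{JRS98}, written in the symmetric form of \cite{GJS10} and with a nonzero multiplier for the objective. By Carath\'eodory's theorem, $n+1$ pairs are enough. Hence, if $\eps\to0$ and $\sum_i\lambda_i$ stays bounded, every cluster point of $\eps$-KKT points is a $0$-KKT point. The matching constraint qualification reads as follows.
\begin{itemize}
\item[\textbf{(CQ2)}] There are $\kappa,\eps_0>0$ such that every $x\in X$ with $\varphi(x)\ge0$ admits $w\in X\cap B(x,1)$ with $\nabla_x\mathcal L(x,y,\mu)^\top(w-x)\le-\kappa$ for all pairs $(y,\mu)$ that are $\eps_0$-active at $x$.
\end{itemize}
This is a uniform version, extended to infeasible points, of the symmetric Mangasarian--Fromovitz condition of \cite{GJS10}. It does not require the lower-level multipliers to be unique or to have $\mu_0>0$.

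Neither notion can be reached just by computing stationary points of discretized problems, as is done for $p=0$ in \cite{BT26}. For instance, minimize $t$ over $(x,t)\in[0,1]\times[-2,2]$ with $Y=[0,1]$, $g_0=3x-2y-t$ and $g_1=2y-x-t$. Then $\varphi=x-t$, and the origin is the only stationary point. Restricting $y$ to a finite set $U$ gives the constraint $x-2\dist(x,U)\le t$. The midpoint of any two consecutive indices yields a strict local minimizer of this relaxation, and it is also the next index to be added. Starting from $U=\{0,1\}$, the resulting bisection can converge to any point $(x,x)$.

\subsection{Stationarity under penalization}

Given $\rho>0$, set
\[
P_\rho:=f+\rho\varphi^+,\qquad s_j:=f+\rho g_j,\qquad G_\rho:=(1+\rho)G,\qquad L_\rho:=(1+\rho)L.
\]
Each $s_j(\cdot,y)$ is $G_\rho$-Lipschitz and $L_\rho$-weakly convex. Furthermore,
\begin{equation}\label{eq:minor}
\min_j s_j(w,y)\le P_\rho(w)\qquad\forall (w,y)\in X\times Y,
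\end{equation}
with equality when $\varphi(w)\ge0$ and $y$ maximizes $\sigma(w,\cdot)$. The first algorithm computes a point $x\in X$ such that
\begin{equation}\label{eq:locmin}
P_\rho(w)\ge P_\rho(x)-\eps\delta\qquad\forall w\in X\cap B(x,\delta).
\end{equation}
The next result transfers this property to the constrained problem.

\begin{proposition}\label{prop:pen}
Assume (CQ1), $\rho\ge4G/\kappa$ and $0<\eps\le G$. If $x$ satisfies \eqref{eq:locmin}, then
\begin{enumerate}
\item some $2\eps$-B-stationary point lies within distance $\delta/2$ of $x$;
\item $\rho\varphi^+(x)\le2\eps\delta$, and $f(x)\le f(w)+\eps\delta$ for all $w\in\bar S\cap B(x,\delta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $\hat x$ minimize $P_\rho+2\eps\|\cdot-x\|$ over $X\cap B(x,\delta)$. Comparing with $x$ and using \eqref{eq:locmin} gives $\|\hat x-x\|\le\delta/2$. By the triangle inequality,
\[
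P_\rho(w)\ge P_\rho(\hat x)-2\eps\|w-\hat x\|
\]
for all $w\in X$ near $\hat x$. If $\varphi(\hat x)>0$, this yields $|\nabla_X\varphi|(\hat x)\le(G+2\eps)/\rho<\kappa$, against (CQ1). Hence $\hat x\in\bar S$, and the claim follows since $P_\rho=f$ on $\bar S$.

2. Let $\tilde x$ minimize $\varphi^++\frac34\kappa\|\cdot-x\|$ over $X\cap B(x,\delta)$, and set $\beta:=\varphi^+(x)-\varphi^+(\tilde x)$. Then $\beta\ge\frac34\kappa\|\tilde x-x\|$, so that
\[
\eps\delta\ge P_\rho(x)-P_\rho(\tilde x)\ge\rho\beta-G\|\tilde x-x\|\ge\tfrac23\rho\beta\ge2G\|\tilde x-x\|.
\]
Thus $\tilde x$ is interior to the ball, and (CQ1) forces $\varphi^+(\tilde x)=0$. Therefore $\rho\varphi^+(x)=\rho\beta\le2\eps\delta$. The last claim follows from \eqref{eq:locmin} and $f\le P_\rho$.
\end{proof}

\section{Algorithms}

Both algorithms search the ball $B(x_k,\delta)$ for a point that decreases $P_\rho$ by
\[
\eta:=\eps\delta/4.
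\]
A trial point that fails is cut off, and all cuts are dropped when the center moves. The algorithms differ only in the treatment of the $p+1$ alternatives that come with a violated index. The first explores all of them, whereas the second merges them by lower-level multipliers. Throughout the section,
\[
\Delta:=P_\rho(x_0)-\inf_Xf,\qquad K:=\big\lfloor16G_\rho^2/\eps^2\big\rfloor .
\]

\subsection{Branching on the cuts}

\begin{algorithm}[h]
\caption{Penalty with branching cuts}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{input:} $x_0\in X$ and $\rho,\eps,\delta>0$. Set $k:=0$ and $\mathcal Q:=\{X\}$.
\While{the list $\mathcal Q$ is not empty}
\State Remove a set $Q$ from $\mathcal Q$
\If{$Q\cap B(x_k,\delta)\ne\emptyset$}
\State Compute the projection $z$ of $x_k$ onto $Q$
\State Obtain $\varphi(z)$ and a maximizer $y$ by a lower-level call
\If{$P_\rho(z)\le P_\rho(x_k)-\eta$}
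\State $x_{k+1}:=z$, $k:=k+1$, $\mathcal Q:=\{X\}$
\ElsIf{$\varphi(z)\le0$}
\State Add $\{w\in Q:\xi^\top(w-z)\le-\eta\}$ to $\mathcal Q$, where $\xi\in\partial f(z)$
\Else
\State For $j=0,\dots,p$ add $\{w\in Q:\xi_j^\top(w-z)\le-\eta\}$ to $\mathcal Q$, where $\xi_j\in\partial_xs_j(z,y)$
\EndIf
\EndIf
\EndWhile
\State \textbf{return} $x_k$
\end{algorithmic}
\end{algorithm}

The first trial point for each center is the center itself, so $P_\rho(x_k)$ is available at line~7. Apart from the lower-level calls, only convex projection problems are solved.

\begin{theorem}\label{thm:upper}
If $L_\rho\delta\le\eps$, then Algorithm~\ref{alg1} stops after at most
\[
\Big(1+\frac{4\Delta}{\eps\delta}\Big)(K+1)(p+1)^K
\]
lower-level calls, and its output satisfies \eqref{eq:locmin}. Every set in the list is the intersection of $X$ with at most $K+1$ half-spaces.
\end{theorem}
\begin{proof}
Each move of the center decreases $P_\rho$ by at least $\eta$. Hence there are at most $1+\Delta/\eta$ centers. The sets generated for one center form a tree with root $X$, in which each node has at most $p+1$ children. By Lemma~\ref{lem:depth}, a node that meets $B(x_k,\delta)$ has depth at most $K$. Only these nodes cause a lower-level call or have children. This proves the bounds on the number of calls and of half-spaces.

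Let $x$ be the last center, and suppose that some $w\in X\cap B(x,\delta)$ satisfies $P_\rho(w)<P_\rho(x)-4\eta$. We show that $w$ always belongs to a set in the list, which contradicts termination. This is true when $\mathcal Q=\{X\}$. Assume that a set $Q\ni w$ is removed. It passes the test at line~4, and \eqref{eq:proj} gives $\|w-z\|\le\delta$. Since the center does not move, $P_\rho(z)>P_\rho(x)-\eta$.

If $\varphi(z)>0$, then \eqref{eq:minor} provides $j$ with $s_j(w,y)\le P_\rho(w)$. On the other hand, $s_j(z,y)\ge P_\rho(z)$ holds for every $j$. Thus \eqref{eq:wc} yields
\[
\xi_j^\top(w-z)\le s_j(w,y)-s_j(z,y)+\tfrac12L_\rho\delta^2<-3\eta+2\eta=-\eta,
\]
and $w$ belongs to the $j$th child of $Q$. If $\varphi(z)\le0$, the same computation applies with $f$ in place of $s_j$, because $f(w)\le P_\rho(w)$ and $f(z)=P_\rho(z)$.
\end{proof}

\begin{corollary}\label{cor:upper}
Assume (CQ1) and let $\rho=4G/\kappa$.
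\begin{enumerate}
\item For $0<\eps\le G$, a point within distance $\eps$ of an $\eps$-B-stationary point can be computed with at most $C\eps^{-4}(p+1)^{64G_\rho^2/\eps^2}$ lower-level calls, where $C$ depends only on $G$, $L$, $\kappa$ and $\Delta$.
\item Suppose that $L=0$ and that $X$ has diameter at most $D$. For $0<\gamma\le GD$, a point $x\in X$ with $f(x)\le\inf_Sf+\gamma$ and $\varphi(x)\le2\gamma/\rho$ can be computed with at most
\[
\Big(1+\frac{4\Delta}\gamma\Big)\Big(1+\frac{16G_\rho^2D^2}{\gamma^2}\Big)(p+1)^{16G_\rho^2D^2/\gamma^2}
\]
lower-level calls.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper} with Proposition~\ref{prop:pen}. For the first claim use the tolerance $\eps/2$ and the radius $\delta=\eps/(2\max\{1,L_\rho\})$. For the second use the tolerance $\gamma/D$ and the radius $\delta=D$.
\end{proof}

\subsection{Merging the cuts by multipliers}

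Assume (A3), let $\rho\ge1$ and $0<\eps\le G$, and fix
\begin{equation}\label{eq:par}
\Lambda:=\max\{(1+\rho)H,\,G\},\qquad\delta:=\frac{\eps}{16\Lambda},\qquad\text{so that}\quad\Lambda\delta^2=\frac\eta4 .
\end{equation}
Let $x$ be the current center, and let $z$ be a failed trial point with $\varphi(z)>0$ and maximizer $y$. To avoid branching, we need one approximately active pair whose gradient shows that $z-x$ is not a good descent direction. The multipliers at $(z,y)$ need not have this property, since the maximizer may move rapidly between $x$ and $z$.

We therefore search locally over the segment and the index together. For $u=(\theta,y')\in U:=[0,\delta]\times Y$, define
\[
F_j(u):=s_j\Big(x+\frac\theta\delta(z-x),\,y'\Big)+\frac{\eps\theta}2,\qquad F:=\min_jF_j .
\]
Starting from $u=(\delta,y)$, repeat the prox-linear ascent step (see, e.g., \cite{DP19})
\begin{equation}\label{eq:step}
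u^+:=\arg\max_{v\in U}\Big\{\min_j\big[F_j(u)+\nabla F_j(u)^\top(v-u)\big]-\frac\Lambda2\|v-u\|^2\Big\}
\end{equation}
until $\|u^+-u\|\le\delta$. The optimality conditions of the last step provide $\mu$ in the unit simplex, supported on the indices $j$ that attain the minimum in \eqref{eq:step} at $u^+$, such that
\begin{equation}\label{eq:opt}
\sum_j\mu_j\nabla F_j(u)-\Lambda(u^+-u)\in\mathcal N_U(u^+).
\end{equation}
Writing $u^+=(\theta^+,y^+)$, the search returns $(y^+,\mu)$ and
\[
\xi:=\nabla f(x)+\rho\nabla_x\mathcal L(x,y^+,\mu).
\]
It makes no lower-level call. The global information already available at $x$ is enough to keep it away from $\theta=0$.

\begin{lem}\label{lem:search}
The search stops after at most $41G_\rho/\eps$ steps. The pair $(y^+,\mu)$ is $\eps$-active at $x$, and $\xi^\top(z-x)\ge-3\eta$.
\end{lem}
\begin{proof}
Write $P:=P_\rho(x)$. Since $z$ failed, \eqref{eq:minor} gives
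\begin{equation}\label{eq:range}
F(\delta,y)>P+\eta,\qquad F(0,\cdot)\le P,\qquad F\le P+G_\rho\delta+2\eta .
\end{equation}
As $\|z-x\|\le\delta$, the gradients $\nabla F_j$ are $\Lambda$-Lipschitz. The objective of \eqref{eq:step} is therefore a lower bound for $F$. It equals $F$ at $u$ and is $\Lambda$-strongly concave, so
\[
F(u^+)\ge F(u)+\tfrac\Lambda2\|u^+-u\|^2 .
\]
Every step but the last gains at least $\eta/8$. By \eqref{eq:range}, there are at most $9+32G_\rho/\eps\le41G_\rho/\eps$ steps.

Since $F(u^+)>P+\eta$, we have $\theta^+>0$. Hence the first component of the vector in \eqref{eq:opt} is nonnegative. The point at which the functions $s_j$ are differentiated in \eqref{eq:opt} is within distance $2\delta$ of $(x,y^+)$. Replacing it by $(x,y^+)$ and discarding the term $\Lambda(u^+-u)$ causes an error of norm at most $3\Lambda\delta$. The two components of \eqref{eq:opt} thus give
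\[
\xi^\top(z-x)\ge-2\eta-3\Lambda\delta^2\ge-3\eta,\qquad
\rho\dist\big(\nabla_y\mathcal L(x,y^+,\mu),\mathcal N_Y(y^+)\big)\le3\Lambda\delta\le\eps .
\]

It remains to estimate the values. At $u^+$, each linearization in \eqref{eq:step} differs from $F_j(u^+)$ by at most $\Lambda\delta^2/2$. The support property of $\mu$ implies $\sum_j\mu_jF_j(u^+)\le F(u^+)+\eta/4$. Moving the first argument of $s_j$ to $x$ changes its value by at most $G_\rho\delta$. Consequently,
\[
\rho\big(\sigma(x,y^+)-\varphi^+(x)\big)\ge-\eta-G_\rho\delta,\qquad
\rho\big(\mathcal L(x,y^+,\mu)-\sigma(x,y^+)\big)\le2G_\rho\delta+\eta/4 .
\]
Since $G_\rho\le2\rho G$, $\eta\le G\delta/4$ and $\sigma(x,y^+)\le\varphi^+(x)$, we obtain
\[
\varphi^+(x)-3G\delta\le\sigma(x,y^+)\le\mathcal L(x,y^+,\mu)\le\varphi^+(x)+5G\delta .
\]
Finally, $5G\delta\le\eps$ by \eqref{eq:par}.
\end{proof}

\noindent\textbf{Algorithm 2:} run Algorithm~\ref{alg1} with $\delta$ as in \eqref{eq:par}. At lines~10 and~12, add to $\mathcal Q$ only the set
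\[
\{w\in Q\ :\ \xi^\top(w-x_k)\le-4\eta\},
\]
where $\xi=\nabla f(x_k)$ at line~10, while $\xi$ is returned by the local search at line~12.

\begin{theorem}\label{thm:kkt}
Assume (A3), $\rho\ge1$ and $0<\eps\le G$. Algorithm~2 stops after at most
\[
\Big(1+\frac{64\Lambda\Delta}{\eps^2}\Big)\Big(1+\frac{16G_\rho^2}{\eps^2}\Big)
\]
lower-level calls, each followed by at most $41G_\rho/\eps$ steps \eqref{eq:step}. Its output is an $\eps$-KKT point with $\sum_i\lambda_i\le\rho$ in each of the following cases:
\begin{enumerate}
\item (CQ2) holds, $\rho\ge4G/\kappa$ and $\eps\le\eps_0$;
\item $\varphi(x_0)\le0$ and $\rho\ge(f(x_0)-\inf_Xf)/\eps$.
\end{enumerate}
With the smallest admissible $\rho$, the number of calls is $O(\eps^{-4})$ in the first case and $O(\eps^{-7})$ in the second.
\end{theorem}
\begin{proof}
Consider first a cut made at line~10 with center $x$. Then $f(z)=P_\rho(z)>P_\rho(x)-\eta$, which implies
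\begin{equation}\label{eq:objcut}
\nabla f(x)^\top(z-x)\ge-\eta-\tfrac12\Lambda\delta^2\ge-3\eta,\qquad
\rho\varphi^+(x)<f(z)-f(x)+\eta\le2G\delta\le\eps .
\end{equation}
Together with Lemma~\ref{lem:search}, this shows that every cut satisfies $\xi^\top(z-x)\ge-3\eta$. The new set is thus contained in $\{w:\xi^\top(w-z)\le-\eta\}$, and $\|\xi\|\le G_\rho$. The tree is now a path, so Lemma~\ref{lem:depth} allows at most $K+1$ calls for each of the at most $1+\Delta/\eta$ centers. This is the stated bound.

Let $x$ be the last center and let $\xi_1,\dots,\xi_l$ be its cuts. At termination, no point of $X\cap B(x,\delta)$ satisfies all of them. By the minimax theorem, some convex combination $\bar\xi=\sum_i\alpha_i\xi_i$ satisfies
\[
\bar\xi^\top(w-x)\ge-\eps\delta\qquad\forall w\in X\cap B(x,\delta).
\]
Since $\delta\le1$, this can be applied to $x+\delta(w-x)$ for any $w\in X\cap B(x,1)$. We obtain \eqref{eq:kkt}, where the pairs are those returned by the local searches and $\lambda_i=\rho\alpha_i$.

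It remains to prove $\varphi(x)\le\eps$. In the first case, suppose that $\varphi(x)>\eps$. By \eqref{eq:objcut}, no cut for this center was made at line~10, so $\sum_i\lambda_i=\rho$. Inserting the point $w$ of (CQ2) in \eqref{eq:kkt} gives $-\eps\le G-\rho\kappa\le-3G$, a contradiction. In the second case, $P_\rho(x)\le P_\rho(x_0)=f(x_0)$ gives $\rho\varphi^+(x)\le f(x_0)-\inf_Xf\le\rho\eps$.
\end{proof}

\noindent\textbf{Remark 1:} If $\kappa$ is unknown, the penalty parameter can be updated adaptively as in \cite{BT26}. Start from $\rho=1$, and restart Algorithm~2 with $\rho$ doubled whenever its output has $\varphi(x)>\eps$. Under (CQ2) and for $\eps\le\min\{G,\eps_0\}$, this ends at an $\eps$-KKT point with $\rho\le\max\{1,8G/\kappa\}$. For Algorithm~\ref{alg1} under (CQ1), the test $\rho\varphi^+(x)\le2\eps\delta$ gives the same bound on $\rho$ and a point with the second property of Proposition~\ref{prop:pen}.

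\section{A matching lower bound}

Branching cannot be avoided if B-stationarity is required. In the instances below the data are affine in $x$. Hence a local evaluation at an index $y$ reveals the entire surfaces $g_j(\cdot,y)$, and the bound also covers methods that solve discretized problems globally.

\begin{theorem}\label{thm:lower}
Let $p\ge1$, $0<\eps\le1/200$ and $k:=\lfloor(200\eps)^{-2}\rfloor$. There is a finite family of instances of \eqref{gsip}, together with a rule for selecting lower-level maximizers, with the following properties.
\begin{enumerate}
\item The instances share a polytope $X$, a unit ball $Y$, a linear objective, and a starting point $x_0\in\bar S$ with $\Delta=1$. The dimensions are $n=k(p+1)+2$ and $m=O(k\log(p+1))$.
\item The data are $C^\infty$ and affine in $x$. Conditions (A1)--(A3), (CQ1) and (CQ2) hold with $G=2$, $L=0$, $\kappa=\eps_0=1$ and an absolute constant $H$.
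\item Consider a randomized algorithm that makes at most $T$ queries of either kind. On some instance, the probability that its output is within distance $1/8$ of an $\eps$-B-stationary point is at most
\[
(T+1)(p+1)^{-k/6}.
\]
The same holds for an output $x\in X$ with $f(x)\le\inf_Sf+\eps$ and $\varphi(x)\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $q:=p+1$ and $a:=1/(32\sqrt k)$, so that $\eps<a/6$. A \emph{word} is an element of $\{0,\dots,p\}^k$. Two words are \emph{close} if they agree in more than $3k/4$ positions, and \emph{far} otherwise. There is one instance for each word $u$.

\medskip
\emph{Step 1: a function with a hidden valley.}
Consider the pyramid
\[
Z:=\Big\{z=(\tau,\zeta)\in[0,1]\times\R_+^{k\times q}\ :\ \sqrt k\sum_{j=0}^p\zeta_{ij}=\tau\ \text{ for all }i\Big\}.
\]
Its points satisfy $\|z\|\le\sqrt2\,\tau$. For all $i,j$ and all words $v$, define the linear functions
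\[
b_{ij}(z):=a\big(15\tau-16\sqrt k\,\zeta_{ij}\big),\qquad
c_v(z):=a\Big(-13\tau+\frac{16}{\sqrt k}\sum_i\zeta_{i,v_i}\Big).
\]
Their gradients have norm at most $1$. Let
\[
B_u(z):=\max_ib_{i,u_i}(z)=a\big(16d_u(z)-\tau\big),\qquad d_u(z):=\max_i\big(\tau-\sqrt k\,\zeta_{i,u_i}\big)\ge0 .
\]
The function $B_u$ is convex. Its minimum on $Z$ is $-a$, attained at the vertex $z_u$ with $\tau=1$ and $\sqrt k\,\zeta_{i,u_i}=1$ for all $i$.

A \emph{block} is a minimum of $q$ linear functions, where repetitions are allowed. We use the blocks
\begin{align*}
R_i&:=\min_jb_{ij}&&\text{always enabled},\\
C_v&:=\min\{a\tau,c_v\}&&\text{enabled if $v$ is far from $u$},\\
E_{v,i}&:=\min\{a\tau,b_{i,v_i}\}&&\text{enabled if $v=u$}.
\end{align*}
Let $\psi_u$ be the maximum of the enabled blocks. In a row with $v_i\ne u_i$ we have $\sqrt k\,\zeta_{i,v_i}\le d_u$. Hence, if $v$ is far from $u$, then
\[
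c_v\le a\big(-13\tau+16(\tfrac34\tau+d_u)\big)=B_u .
\]
Moreover, $R_i\le B_u$ and $\max_iE_{u,i}=\min\{a\tau,B_u\}$. It follows that, on $Z$,
\begin{equation}\label{eq:psi}
\psi_u=\max\Big\{\max_iR_i,\ \min\{a\tau,B_u\}\Big\},\qquad -a\le\psi_u\le B_u\le15a<\tfrac12 .
\end{equation}

\medskip
\emph{Step 2: the instance.}
There are $N=k+(k+1)q^k$ blocks, counting those that are not enabled. Write the block with label $\iota$ as $\min_j\ell_{\iota j}$. Let $m:=\lceil\log_2N\rceil$ and $Y:=B(0,1)\subset\R^m$. By a volume argument, $B(0,1/2)$ contains $N$ points $y_\iota$ at mutual distance at least $1/4$. They are chosen independently of $u$.

Let $\chi:\R^m\to[0,1]$ be a smooth radial function with a fixed profile, supported in $B(0,1/10)$ and with $\chi(0)=1$. For $x=(z,t)\in X:=Z\times[-1,2]$, set $f(x):=t$ and
\[
g_j(x,y):=-1-t+\sum_{\iota\text{ enabled}}\chi(y-y_\iota)\big(\ell_{\iota j}(z)+1\big),\qquad j=0,\dots,p .
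\]
The terms of the sum have disjoint supports. Hence (A1)--(A3) hold with the stated constants. For each $y$, the number $\sigma(x,y)+t$ is a convex combination of $-1$ and the value of one enabled block, and it equals the latter at the corresponding point $y_\iota$. Therefore
\[
\varphi(z,t)=\psi_u(z)-t .
\]
If $\varphi(z,t)\ge0$, then $t<1/2$, so $t$ can be increased by $1$ within $X$. Since $\partial g_j/\partial t=-1$ for all $j$, both (CQ1) and (CQ2) hold with $\kappa=\eps_0=1$. The starting point is $x_0=0$.

\medskip
\emph{Step 3: a successful output identifies a word close to $u$.}
Let $(z,t)$ be $\eps$-B-stationary. Then $t=\psi_u(z)$, because otherwise $t$ could be decreased with slope $1$.

Suppose that $B_u(z)>a\tau$. Then $z\ne0$ and $t\ge a\tau>0$. Since $\psi_u$ is positively homogeneous, the segment from $(z,t)$ to the origin lies in $\bar S$. Along it, $f$ decreases with slope at least $a/\sqrt{2+a^2}>\eps$, which is impossible.

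Thus $B_u(z)\le a\tau$, and \eqref{eq:psi} gives $t=B_u(z)$. Since $B_u$ is convex and $\psi_u\le B_u$, the segment from $(z,t)$ to $(z_u,-a)$ lies in $\bar S$. Its length is at most $3$, so $t+a\le3\eps$. We conclude that
\begin{equation}\label{eq:valley}
B_u(z)<-a/2 .
\end{equation}
A point $x=(z,t)\in X$ with $f(x)\le\inf_Sf+\eps$ and $\varphi(x)\le\eps$ has $\psi_u(z)\le-a+2\eps$. By \eqref{eq:psi}, it satisfies \eqref{eq:valley} as well.

Inequality \eqref{eq:valley} means that $\tau-16d_u>1/2$. Consequently,
\[
\sqrt k\,(\zeta_{i,u_i}-\zeta_{ij})\ge\tau-2d_u>\tfrac12\qquad\text{for all $i$ and all }j\ne u_i .
\]
Associate with any output $(\tau',\zeta',t')$ the word $v$ in which $v_i$ is the position of the first largest entry in the $i$th row of $\zeta'$. Each row with $v_i\ne u_i$ contributes at least $1/(8k)$ to $\|\zeta'-\zeta\|^2$. If the output is within distance $1/8$ of a point satisfying \eqref{eq:valley}, there are at most $k/8$ such rows. Hence $v$ is close to $u$.

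\medskip
\emph{Step 4: each query tests at most one word.}
We attach to every query at most one word and a default answer, both independent of $u$. The default answer is correct unless the attached word is close to $u$.

A local evaluation at $(x,y)$ involves at most one block. If that block is $C_v$ or $E_{v,i}$, attach the word $v$. When $v$ is far from $u$, the former is enabled and the latter is not, which determines the answer. All other local evaluations do not depend on $u$.

Now consider a lower-level call at $(z,t)$. If $\max_iR_i(z)\ge a\tau$, then \eqref{eq:psi} shows that a largest $R_i$ attains $\psi_u(z)$ for every $u$. The oracle returns the point $y_\iota$ of the first such block.

Otherwise, let $v_i$ be the first index that minimizes $b_{ij}(z)$, and attach the word $v$. The inequality $b_{i,v_i}(z)<a\tau$ reads $\sqrt k\,\zeta_{i,v_i}>7\tau/8$. It holds for all $i$, so $c_v(z)>a\tau$ and
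\[
C_v(z)=a\tau\ge\psi_u(z).
\]
If $v$ is far from $u$, then $C_v$ is enabled, and the oracle returns its point $y_\iota$ with the value $a\tau-t$. If $v$ is close to $u$, any maximizer is returned.

\medskip
\emph{Step 5: conclusion.}
Draw $u$ uniformly at random. For a fixed word $v$, the number $A$ of agreements with $u$ is binomial with parameters $k$ and $1/q$. Thus $\mathbb E(q+1)^A=2^k$, and Markov's inequality gives
\[
\Pr(v\text{ is close to }u)\le\big(2(q+1)^{-3/4}\big)^k\le q^{-k/6}.
\]
The last inequality holds because $(q+1)^{3/4}q^{-1/6}$ is increasing for $q\ge2$ and exceeds $2$ at $q=2$.

Fix the random seed of the algorithm and run it with the default answers for at most $T$ queries. Its queries and its output determine at most $T+1$ words, which do not depend on $u$. If all of them are far from $u$, the true run coincides with this one by Step~4, and it fails by Step~3. Hence the probability of success is at most $(T+1)q^{-k/6}$. Averaging over the seed, this bound holds for at least one instance.
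\end{proof}

In these instances the origin is an exact KKT point: take the index of an enabled block $E_{u,i}$ and put all the weight of $\mu$ on the function $a\tau$. It is not $\eps$-B-stationary, because of the hidden edge that leads to $z_u$.

Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} together determine the order of the exponent.

\begin{corollary}
Fix $G\ge2$, $L\ge0$, $0<\kappa\le1$ and $\Delta\ge1$. Consider the instances, in all dimensions, that satisfy (A1), (A2) and (CQ1) and have a starting point $x_0\in\bar S$ with $f(x_0)-\inf_Xf\le\Delta$. Let $N(\eps,p)$ be the least worst-case number of queries needed to get within distance $\eps$ of an $\eps$-B-stationary point, either deterministically or with probability at least $1/2$. Then, as $\eps\to0$,
\[
N(\eps,0)=O(\eps^{-4}),\qquad\log N(\eps,p)=\Theta\big(\eps^{-2}\log(p+1)\big)\quad\text{uniformly in }p\ge1 .
\]
\end{corollary}

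\noindent\textbf{Remark 2:} For $p\ge2$, a Mangasarian--Fromovitz condition in the lower-level problem does not remove the difficulty. Perform the construction with $q=p$, and call the resulting functions $\tilde g_1,\dots,\tilde g_p$. Their values on $X\times Y$ lie in $[-3,3/2]$. Add a lower-level variable $r\in[-4,4]$, and set $g:=r$ and $h_j:=r-\tilde g_j$. The index sets are now nonempty, and decreasing $r$ strictly decreases all the active constraints $h_j$.

The usual value function $\max_{Y(x)}g$ equals $\psi_u-t$, while $\varphi=(\psi_u-t)/2$. Both are attained at the same points $y_\iota$ as before. Thus (CQ1) holds with $\kappa=1/2$, and the proof gives the probability bound $(T+1)p^{-k/6}$ even if the usual lower-level problem may be queried too.

\section{Conclusions}

Exact penalization and adaptive cuts can be combined for generalized semi-infinite programs at a cost that does not depend on the dimensions. The price of a moving index set depends on the target. For weakly convex Lipschitz data under (CQ1), approaching B-stationarity takes $(p+1)^{\Theta(\eps^{-2})}$ queries in the worst case as soon as $p\ge1$. Under (A3) and (CQ2), the classical multiplier conditions can instead be approximated with $O(\eps^{-4})$ lower-level calls for every $p$.

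These are oracle bounds, and each lower-level call remains a global optimization problem. The constants in the exponents of the upper and lower bounds are far apart. Moreover, the exponent $4$ in Theorem~\ref{thm:kkt} is not claimed to be optimal.

It would be useful to combine the two algorithms so that branching occurs only where the lower-level multipliers are far from unique. This might replace $p$ by a measure of the degeneracy actually met along the iterations. Coupled equality constraints also deserve a separate analysis, since writing them as pairs of inequalities forces $\varphi\le0$ everywhere.

\end{document}
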